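# Sharp convergence rates of the random DAMAS algorithm on fine grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Chardon, Picheral and Ollivier proved that the random DAMAS algorithm solves the covariance matrix fitting problem. On a grid of $N$ points, their analysis and the general theory of coordinate descent bound the error after $k$ updates by a multiple of $N/k$. We improve this rate, with constants independent of the grid, for a fixed array, a zero initial map and Cartesian grids of a box of dimension $n\le3$.

For analytic Green's functions and arbitrary data, the mean error is $O((N/k)^{1+\alpha}+k^{-1/(n+1)})$ for some $\alpha>0$. When the gridless fit has nondegenerate interior sources, it is $O((N/k)^{1+n/2}+k^{-2/(n+2)})$. For one such source, a matching lower bound holds until the error reaches the order $N^{-2/n}$. Nondegenerate boundary sources and identifiable noiseless sources are also treated. Uniqueness of the solution is not assumed.

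## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [1] estimates the powers of acoustic sources from a beamforming map by thresholded Gauss-Seidel updates. It is widely used, and is known to be slow on fine grids. Chardon, Picheral and Ollivier [2] identified its fixed points with the solutions of Covariance Matrix Fitting (CMF). Their convergence theorem [2, Theorem 4] concerns the random version of the algorithm. It states that accuracy $\varepsilon$ in the objective is reached with probability $1-\rho$ after $C_1\varepsilon^{-1}(1-\log\rho)+C_2$ updates. The constant $C_1$, which comes from [3], is proportional to the number $N$ of grid points.

Stronger results on coordinate descent are available. Lu and Xiao [4] improved the constants in the $O(N/k)$ bound, and Lee and Wright [5] obtained $o(1/k)$ for each fixed problem. Cyclic updates converge without uniqueness of the solution [6]. Linear rates are known for cyclic [7, 8] and random [9] updates. However, these asymptotic and linear rates are not uniform in the grid, whose neighbouring steering vectors become collinear under refinement. To our knowledge, $O(N/k)$ is the best bound so far that is uniform in the grid.

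The closest work on fine discretizations is that of Chizat [10] (see also [11]). He showed that proximal gradient methods for measures in dimension $n$ converge at the rate $k^{-q/(n+q)}$, where $q\in\{1,2,4\}$ depends on the structure of the problem. Each iteration of these methods uses the full gradient.

This article shows that, for a fixed array and a Cartesian grid, the error of random DAMAS is bounded by two terms which are both smaller than $N/k$ until the resolution of the grid is reached. One has the exponents found by Chizat, although $k$ now counts updates of a single coefficient. The other is $(N/k)^{1+\alpha}$ with $\alpha>0$. It comes from large powers that are deposited slightly away from a source and are slow to remove. Controlling this term is the main new step, since the argument of [4] leaves a term of order $N/k$ whatever reference point is used.

The bound holds for all data when the Green's function is analytic. Under nondegeneracy conditions the exponents are explicit. For one nondegenerate interior source, and $\varepsilon$ small but above the grid resolution $N^{-2/n}$, the number of updates needed for a mean error $\varepsilon$ is of exact order

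$$N\varepsilon^{-2/(n+2)}+\varepsilon^{-(n+2)/2},$$

instead of the earlier bound $N/\varepsilon$.

Section 2 recalls the model and the algorithm. Upper bounds are stated in Section 3 and lower bounds in Section 4. Section 5 concludes, and the proofs are collected in the appendices.

## 2. Model and DAMAS algorithm

### 2.1. Model

The region of interest is a closed box $\Omega\subset\mathbf R^n$, with $n\in\{1,2,3\}$. The vector $\mathbf d(z)\in\mathbf C^M$ contains the Green's functions from $z$ to the $M$ microphones. It is assumed to be nonzero and of class $C^2$ in a neighbourhood of $\Omega$. The array and the frequency are fixed.

The grid $z_1,\dots,z_N$ is a product of subdivisions of the sides of $\Omega$, end points included, with all steps in $[h,2h]$. Thus $N$ is of order $h^{-n}$. We write $\mathbf d_i=\mathbf d(z_i)$.

The data form a Hermitian matrix $\mathbf C$, usually a sample covariance. With $A_{ij}=|\mathbf d_i^H\mathbf d_j|^2$ and $b_i=\mathbf d_i^H\mathbf C\mathbf d_i$, the CMF problem is to minimize over $\mathbf p\ge0$

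$$J(\mathbf p)=\tfrac12\mathbf p^T\mathbf A\mathbf p-\mathbf b^T\mathbf p=\tfrac12\Big\|\mathbf C-\sum_ip_i\mathbf d_i\mathbf d_i^H\Big\|^2-\tfrac12\|\mathbf C\|^2 .$$

Matrices carry the Frobenius norm and inner product.

### 2.2. The random DAMAS algorithm

The algorithm starts from $\mathbf p^0=0$. Each iteration draws an index $i$ uniformly, independently of the past, and performs the update

$$p_i\leftarrow\max\big(0,\;p_i+(b_i-(\mathbf A\mathbf p)_i)/A_{ii}\big).$$

The error after $k$ iterations is $\Delta_k=J(\mathbf p^k)-\min_{\mathbf p\ge0}J(\mathbf p)$.

### 2.3. The gridless problem

Let $\Phi(z)=\mathbf d(z)\mathbf d(z)^H/\|\mathbf d(z)\|^2$, a matrix with norm and trace equal to one. These matrices, for $z\in\Omega$, generate a closed convex cone $\mathcal K$. The gridless fit $\mathbf C^\star$ is the projection of $\mathbf C$ on $\mathcal K$. Its dual certificate is

$$\mu(z)=\langle\mathbf C^\star-\mathbf C,\Phi(z)\rangle .$$

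The optimality conditions give $\mu\ge0$ and $\langle\mathbf C^\star-\mathbf C,\mathbf C^\star\rangle=0$. The sources of the gridless fit are therefore zeros of $\mu$.

For $\zeta\in\Omega$, let $B(\zeta)$ be the set of coordinates in which $\zeta$ lies at an end of the corresponding side, and let $m(\zeta)=|B(\zeta)|$. Interior points have $m(\zeta)=0$ and corners have $m(\zeta)=n$.

**Definition 1.** A continuous function $\nu\ge0$ on $\Omega$ is *nondegenerate* if it has finitely many zeros and, near each zero $\zeta$, for some $c>0$,

$$\nu(z)\ge c\Big(|z-\zeta|^2+\sum_{l\in B(\zeta)}|z^{(l)}-\zeta^{(l)}|\Big).$$

For interior zeros this is the usual second-order condition on certificates in sparse deconvolution [12].

## 3. Convergence rates

### 3.1. Arbitrary data

The first result needs no assumption on $\mathbf C$. It applies to the free-field Green's function whenever the microphones lie outside $\Omega$.

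**Theorem 1.** *Assume that $\mathbf d$ is real-analytic in a neighbourhood of $\Omega$. There are $\alpha>0$ and $K$, depending only on $\mathbf d$ and $\Omega$, such that for every $\mathbf C$, every grid and every $k\ge1$,*

$$\mathbb E\Delta_k\le K\|\mathbf C\|^2\Big[(N/k)^{1+\alpha}+k^{-1/(n+1)}\Big].$$

*Proof.* See Appendix A.3. □

### 3.2. Point sources

The exponent $\alpha$ given by the proof of Theorem 1 is small. Larger, explicit exponents hold when the fit consists of well-defined point sources.

**Theorem 2.** *Assume $\mathbf C^\star\ne0$. The following bounds hold for all $k\ge1$, with $K$ independent of $k$ and of the grid.*

*(a) If $\mu$ is nondegenerate and $m$ is the largest value of $m(\zeta)$ over its zeros, then*

$$\mathbb E\Delta_k\le K\Big[(N/k)^{1+n/2}+k^{-2/(n+m+2)}\Big].$$

*(b) Suppose that $\mathbf C=\mathbf C^\star$. Suppose also that, for some Hermitian $\mathbf Y$ with $\langle\mathbf Y,\mathbf C\rangle=0$, the function $\nu(z)=\langle\mathbf Y,\Phi(z)\rangle$ is nonnegative and nondegenerate, with interior zeros only. Then*

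$$\mathbb E\Delta_k\le K\Big[(N/k)^{1+n/(n+4)}+k^{-4/(n+4)}\Big].$$

*Proof.* See Appendix A.4. □

**Remark 1.** Part (b) covers the exact covariance of uncorrelated interior sources $\zeta_j$ without noise. Take for $\mathbf Y$ the orthogonal projector on the complement of the span of the $\mathbf d(\zeta_j)$, as in MUSIC [13]. The assumption holds if no other steering vector lies in this span and no directional derivative of $\mathbf d$ at a source does.

**Remark 2.** Each bound has the form $(N/k)^{1+\alpha}+k^{-\sigma}$. It is of smaller order than $N/k$ throughout the range $N\ll k\ll N^{1/(1-\sigma)}$. For later iterations, the bounds of [4, 9] should be used. By Markov's inequality, $\Delta_k\le\varepsilon$ with probability at least $1-\rho$ as soon as

$$k\ge K'\big[N(\rho\varepsilon)^{-1/(1+\alpha)}+(\rho\varepsilon)^{-1/\sigma}\big].$$

### 3.3. Diagonal terms

Apart from smoothness and unit norm, the proofs use only one property of $\Phi$: some Hermitian matrix $\mathbf H$, here the identity, satisfies $\langle\mathbf H,\Phi(z)\rangle\ge1$ on $\Omega$. With diagonal removal, $\mathbf C$ is replaced by its off-diagonal part and $\Phi(z)$ by its normalized off-diagonal part. All three theorems remain valid provided that this part does not vanish and such an $\mathbf H$ exists.

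## 4. Optimality of the rates

We consider three situations:

- $q=1$: Theorem 2(a) applies and all zeros of $\mu$ are corners;
- $q=2$: Theorem 2(a) applies and all zeros of $\mu$ are interior;
- $q=4$: Theorem 2(b) applies.

In each of them the second term of the upper bound is $k^{-q/(n+q)}$. Appendix B gives examples with positive semi-definite data.

**Theorem 3.** *In these situations there is $c>0$, independent of the grid, such that the following holds for $N\le k\le cN^{1+q/n}$.*

*(a) If the second term of the bound of Theorem 2 is at least the first, then*

$$\mathbb P\big(\Delta_k\ge c\,k^{-q/(n+q)}\big)\ge\tfrac12 .$$

*(b) If $q=2$ and $\mu$ has a single zero, then*

$$\mathbb P\big(\Delta_k\ge c\,N/k\big)\ge c\,(N/k)^{n/2}.$$

*Proof.* See Appendix A.5. □

In particular, the case $q=1$ shows that the exponent $1/(n+1)$ of Theorem 1 cannot be increased. Below, $\asymp$ denotes equality up to factors independent of $k$ and of the grid.

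**Corollary 1.** *If $\mathbf C^\star\neq0$ and $\mu$ is nondegenerate with a single zero, which is interior, then for $N\le k\le cN^{1+2/n}$,*

$$\mathbb E\Delta_k\asymp(N/k)^{1+n/2}+k^{-2/(n+2)} .$$

*For suitable constants $K'$, $c'$ and $K'N^{-2/n}\le\varepsilon\le c'$, the least $k$ with $\mathbb E\Delta_k\le\varepsilon$ is of order $N\varepsilon^{-2/(n+2)}+\varepsilon^{-(n+2)/2}$.*

*Proof.* The first claim combines Theorem 2(a) with the two parts of Theorem 3. The second follows by solving for $k$, since $\Delta_k$ is nonincreasing. □

**Remark 3.** The lower bounds also limit other forms of guarantee.

- A linear bound $Ke^{-k/k_N}$ with $K$ independent of the grid must have $k_N\ge c'N^{1+q/n}/\log N$.
- By part (b), on sufficiently fine grids an error $\varepsilon$ persists for about $N/\varepsilon$ iterations with probability at least of order $\varepsilon^{n/2}$. The improved dependence on $\varepsilon$ in Remark 2 therefore cannot be combined with a logarithmic dependence on $\rho$.

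## 5. Conclusion

For analytic Green's functions, the $N/k$ guarantee for random DAMAS can be improved uniformly over the data and the grid. For a single nondegenerate interior source, the exact order of the mean error has been determined down to the resolution of the grid.

We do not claim that the first exponents of Theorems 1 and 2(b) are optimal, and the first exponent of Theorem 2(a) is shown to be attained only for a single interior source. The cyclic version of the algorithm is not covered by this analysis.

## Appendix A. Proofs

### Appendix A.1. Notation and basic estimates

By homogeneity we take $\|\mathbf C\|=1$. The notation $\lesssim$ hides constants independent of the grid and of time. In the proof of Theorem 1 they are also independent of $\mathbf C$.

Set $x_i=\|\mathbf d_i\|^2p_i$, $\Phi_i=\Phi(z_i)$, $\mathbf X=\sum_ix_i\Phi_i$ and $\mathbf R=\mathbf C-\mathbf X$. Define

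$$\delta_i=\langle\mathbf R,\Phi_i\rangle_+,\qquad g_i=(-\langle\mathbf R,\Phi_i\rangle)_+,\qquad \ell_i=\min(x_i,g_i).$$

An update at $i$ replaces $x_i$ by $x_i+\delta_i-\ell_i$ and decreases $J$ by at least $(\delta_i^2+g_i\ell_i)/2$. Hence $\|\mathbf R\|\le1$ and $\delta_i\le1$. As in [14], non-negativity bounds the total power:

$$\|\mathbf x\|_1=\operatorname{tr}\mathbf X\le K_0:=2\sqrt M .$$

The error relative to the gridless problem is

$$G=\tfrac12\|\mathbf R\|^2-\tfrac12\|\mathbf C-\mathbf C^\star\|^2=\sum_i\mu(z_i)x_i+\tfrac12\|\mathbf X-\mathbf C^\star\|^2. \tag{A.1}$$

It is nonincreasing along the iterations and at most $1/2$.

Let $\mathbf V=\sum_jc_j\Phi(\zeta_j)\in\mathcal K$, with $c_j>0$ and $\|\mathbf V\|\le2$. Then $\sum_jc_j\le K_0$. By multilinear interpolation, $\mathbf V$ is within $O(h^2)$ of a non-negative combination of the $\Phi_i$, of the same total weight, supported on the vertices of cells containing the $\zeta_j$. Taking $\mathbf V=\mathbf C^\star$ gives

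$$0\le G-\Delta\lesssim h^2,\qquad\text{and}\qquad G-\Delta\lesssim h^4\quad\text{if }\mathbf C=\mathbf C^\star. \tag{A.2}$$

Time is measured in sweeps: $\mathbf x(s)=\mathbf x^{\lfloor Ns\rfloor}$, and $\mathcal F_s$ is the history up to time $s$. Consider the sum, over the first $Nt$ iterations, of a quantity $f_i(\mathbf x)$ evaluated at the selected index just before the update. Its mean is $\mathbb E\int_0^t\sum_if_i(\mathbf x(s))\,ds$. In particular, with $Q=\sum_i(\delta_i^2+g_i\ell_i)$ and $Nt$ an integer,

$$\mathbb E\Big[\int_t^\infty Q\,ds\,\Big|\,\mathcal F_t\Big]\le2\Delta(t)\le2G(t). \tag{A.3}$$

For uniform coordinate descent with unit coordinate Lipschitz constants, [4, Theorem 1] states that

$$\mathbb E\Delta_k\le\frac N{N+k}\Big(\tfrac12\|\mathbf x^\star\|_2^2+\Delta_0\Big)\lesssim\frac N{N+k}, \tag{A.4}$$

where $\mathbf x^\star$ is a minimizer on the grid, so that $\|\mathbf x^\star\|_1\le K_0$.

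To prove a bound $(N/k)^{1+\alpha}+k^{-\sigma}$ with $0<\sigma<1$, put $T=N^{\sigma/(1-\sigma)}$. The bound follows from (A.4) if $k<N$, if $k>NT$, or if $N$ is bounded. By monotonicity, it is thus enough to bound $\mathbb EG(t)$ for small $h$ and dyadic times $t=1,2,4,\ldots\le T$. In this range, $(Nt)^{-\sigma}\ge1/T$.

### Appendix A.2. Four lemmas

The first lemma shows that a large increment is never available at one node alone. Put

$$v_m(u)=(1+\sqrt u/h)^{n-m}(1+u/h)^m\gtrsim Nu^{(n+m)/2}.$$

**Lemma 1.** *Fix $\eta>0$. Suppose that $\delta_i>0$ and that $n-m$ of the coordinates of $z_i$ are at distance at least $\eta$ from the ends of their sides. Then the number of nodes $j$ with $\delta_j\ge\delta_i/2$ is $\gtrsim v_m(\delta_i/\|\mathbf R\|)\ge v_m(\delta_i)$.*

*Proof.* Let $\psi(z)=\langle\mathbf R,\Phi(z)\rangle$ and $u=\delta_i/\|\mathbf R\|\le1$. The first two derivatives of $\psi$ are $O(\|\mathbf R\|)$.

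Move each of the $n-m$ coordinates by at most $c\sqrt u$, in the direction given by the sign of the partial derivative of $\psi$ at $z_i$. Move each other coordinate by at most $cu$, towards the farther end of its side. For a small constant $c$, the resulting box lies in $\Omega$, and Taylor's formula gives $\psi\ge\delta_i-O(cu\|\mathbf R\|)\ge\delta_i/2$ on it. The box has the node $z_i$ as a vertex, so it contains $\gtrsim v_m(u)$ nodes. □

Fix a representation $\mathbf C^\star=\sum_jc_j\Phi(\zeta_j)$. Let $I$ be a set of nodes which includes the vertices of the cells containing the $\zeta_j$, and put

$$\gamma=\max_{i\in I}\delta_i,\qquad\Gamma(t)=\mathbb E\int_0^t\gamma\,ds .$$

For a deterministic vector $\mathbf w\ge0$, let

$$W=\sum_i(x_i-w_i)_+^2 .$$

Let $U(t)$ and $Z(t)$ be the sums of $3x_i\delta_i$ and of $\delta_i^2\mathbf 1\{w_i<2\delta_i\}$, respectively, over those of the first $Nt$ iterations that select an index $i\in I$. Then $\mathbb EU(t)\le3K_0\Gamma(t)$.

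**Lemma 2.** *For every $\tau\ge1$,*

$$\langle\mathbf g,\mathbf x\rangle\le\tau Q+\|\mathbf x\|_2^2/\tau, \tag{A.5}$$

$$G\le\tau Q+\frac{2\langle\mathbf w,\mathbf x\rangle+W}\tau+K(\gamma+h^2\|\mathbf R\|). \tag{A.6}$$

*If $w_i\ge K_0$ for all $i\notin I$, then $W(s)\le U(t)+Z(t)$ for $s\le t$.*

*Proof.* If $x_i\le\tau g_i$, then $x_i\le\tau\ell_i$, so $x_ig_i\le\tau g_i\ell_i$. Otherwise $x_ig_i\le x_i^2/\tau$. This gives (A.5).

The usual Frank-Wolfe bound [15] and interpolation give

$$G\le\langle\mathbf R,\mathbf C^\star-\mathbf X\rangle\le K(\gamma+h^2\|\mathbf R\|)+\langle\mathbf g,\mathbf x\rangle .$$

Now (A.6) follows from (A.5) and the inequality $x^2\le2wx+(x-w)_+^2$, valid for $x,w\ge0$.

Finally, $W(0)=0$, and indices outside $I$ never contribute to $W$. An update can increase $W$ only if $\delta_i>0$, and then by at most $2x_i\delta_i+\delta_i^2$. If $x_i\ge\delta_i$, this is at most $3x_i\delta_i$. If $x_i<\delta_i$ and $w_i\ge2\delta_i$, there is no increase. In every case the increase is at most $3x_i\delta_i+\delta_i^2\mathbf 1\{w_i<2\delta_i\}$. □

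**Lemma 3.** *For $0<\epsilon\le1$, let $Q_\epsilon=\sum_i\min(\delta_i,\epsilon)^2$. Then $\mathbb E\int_0^\infty Q_\epsilon\,ds\lesssim\sqrt\epsilon$.*

*Proof.* Let $t=\lceil\epsilon^{-1/2}\rceil$. The power added up to time $t$ equals the power present plus the power removed. Since $\sum_i\ell_i\le K_0$,

$$\mathbb E\int_0^tQ_\epsilon\le\epsilon\,\mathbb E\int_0^t\sum_i\delta_i\le\epsilon K_0(1+t).$$

The rest of the integral has mean $O(1/t)$, by (A.3) and (A.4). □

The last lemma solves the recursion that links $G$ and $\Gamma$.

**Lemma 4.** *Let $a,\omega>0$ with $a+\omega<1$. Put $\sigma=a/(1-\omega)$ and $\alpha_0=(1-a)/\omega-1$, and let $\alpha>0$ with $\alpha\ne\alpha_0$. Suppose that $0\le u(t)\le1$ and $\Gamma(t)\ge0$ satisfy, at dyadic times up to $T$,*

$$\Gamma(1)\lesssim N^{-a},\qquad\Gamma(2t)-\Gamma(t)\lesssim t(Nt)^{-a}u(t)^\omega. \tag{A.7}$$

*Suppose also that for every $\vartheta\in(0,1)$ there are $K_\vartheta$ and $t_\vartheta\ge1$, independent of the grid, such that for $t\ge t_\vartheta$,*

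$$u(2t)\le\vartheta u(t)+K_\vartheta\big(t^{-1-\alpha}+\Gamma(2t)/t+(Nt)^{-\sigma}\big). \tag{A.8}$$

*Then $u(t)+\Gamma(t)/t\lesssim t^{-1-\min(\alpha,\alpha_0)}+(Nt)^{-\sigma}$.*

*Proof.* Since $a=\sigma(1-\omega)$, every $y\ge0$ satisfies

$$(Nt)^{-a}y^\omega\le y+(Nt)^{-\sigma}. \tag{A.9}$$

Put $\varphi(t)=t^{-1-\alpha}+N^{-a}/t+(Nt)^{-\sigma}$. The sum of $s(Ns)^{-a}\varphi(s)^\omega$ over dyadic $s\le t$ is bounded by three geometric sums. Their exponents in $s$ are $\omega(\alpha_0-\alpha)$, $1-a-\omega$ and $1-\sigma$.

A sum with a positive exponent is bounded by a multiple of its last term, and so is $O(t\varphi(t))$ by (A.9). Only the first exponent can be negative, and the corresponding sum is then $O(N^{-a})=O(t\varphi(t))$. Consequently, if $u\le B\varphi$ up to time $t$ with $B\ge1$, then $\Gamma(2t)\lesssim B^\omega t\varphi(t)$.

Take $\vartheta=2^{-2-\alpha}$. As $\varphi(t)\le2^{1+\alpha}\varphi(2t)$, inequality (A.8) gives

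$$u(2t)\le(B/2+K'B^\omega)\varphi(2t),$$

with $K'$ independent of $B$. Choose $B\ge(2t_\vartheta)^{1+\alpha}$ so large that $K'B^\omega\le B/2$. Induction gives $u\le B\varphi$, and hence $\Gamma(t)\lesssim t\varphi(t)$. It remains to bound $N^{-a}/t$, which is the left side of (A.9) for $y=t^{-1-\alpha_0}$. □

### Appendix A.3. Proof of Theorem 1

We take for $I$ the whole grid and apply Lemma 4 to $u(t)=\mathbb EG(t)$, with $a=\omega=1/(n+2)$. Then $\sigma=1/(n+1)$, $\alpha_0=n$ and $t\le T\lesssim1/h$. By (A.2) and (A.4), $u(t)\lesssim1/t$.

Lemma 1 with $m=n$ gives $Q\gtrsim N\gamma^{n+2}$. By Hölder's inequality and (A.3),

$$\mathbb E\Big[\int_t^{2t}\gamma\,\Big|\,\mathcal F_t\Big]\lesssim t\Big(\frac{G(t)}{Nt}\Big)^a. \tag{A.10}$$

The same argument on $[0,1]$ bounds $\Gamma(1)$. With Jensen's inequality, this proves (A.7).

**Sublevel sets.** Let $\mathcal E$ be the real span of the $\Phi(z)$, $z\in\Omega$. For $\mathbf Y\in\mathcal E$ of norm one, the analytic function $\nu_{\mathbf Y}=\langle\mathbf Y,\Phi(\cdot)\rangle$ is not identically zero. At each point of $\Omega$, some directional derivative of some order $j\ge0$ is therefore nonzero. By compactness, the pairs $(\mathbf Y,z)$ are covered by finitely many products of balls, on each of which one such derivative is bounded away from zero.

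If $|f^{(j)}|\ge c>0$ on an interval and $j\ge1$, the set $\{|f|\le y\}$ has length $O(y^{1/j})$ [16]. Fubini's theorem then gives $\kappa\in(0,1]$ such that $\{|\nu_{\mathbf Y}|\le y\}$ has volume $O(y^\kappa)$ in $\Omega$, uniformly in $\mathbf Y$. As $\nu_{\mathbf Y}$ is uniformly Lipschitz,

$$\#\{i:|\nu_{\mathbf Y}(z_i)|\le y\}\lesssim N(y+h)^\kappa. \tag{A.11}$$

Let $\xi\in[0,1]$ be the minimum of $\langle\mathbf Y,\mathbf C^\star\rangle$ over the unit matrices $\mathbf Y\in\mathcal E$ with $\nu_{\mathbf Y}\ge0$ on $\Omega$. The normalized projection of the identity on $\mathcal E$ is one such matrix. We prove (A.8) with $\alpha=\kappa/(16n+8)$, distinguishing two cases for each $t$.

**Case $\xi\le t^{-1/4}$.** Let $\mathbf Y$ attain the minimum and set $w_i=t^{1/8}\nu_{\mathbf Y}(z_i)$. By (A.1), $\langle\mathbf Y,\mathbf X\rangle\le\xi+\sqrt{2G}$. Hence $\mathbb E\langle\mathbf w,\mathbf x(s)\rangle\lesssim t^{-1/8}$ for $s\ge t$.

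By Lemma 3, the iterations with $\delta_i\le\epsilon$ contribute $O(\sqrt\epsilon)$ to $\mathbb EZ(2t)$. For the others, (A.11) gives

$$\sum_i\delta_i^2\mathbf 1\{\delta_i>\epsilon,\ w_i<2\delta_i\}\lesssim\gamma^2\mathbf 1\{\gamma>\epsilon\}\,Nt^{-\kappa/8}\lesssim\epsilon^{-n}t^{-\kappa/8}Q .$$

With $\epsilon=t^{-\kappa/(8n+4)}$ and (A.3), we get $\mathbb EZ(2t)\lesssim t^{-\alpha}$.

Now average (A.6) over $[t,2t]$ with $\tau=\vartheta t/2$, and take expectations. By (A.3), the first term contributes at most $\vartheta u(t)$. The preceding bounds, the last part of Lemma 2 and $h^2\lesssim1/T$ give (A.8).

**Case $\xi>t^{-1/4}$.** By the bipolar theorem, $\mathcal K$ contains the closed ball of $\mathcal E$ with centre $\mathbf C^\star$ and radius $\xi$. Thus $\mathbf C-\mathbf C^\star$ is orthogonal to $\mathcal E$, and $2G=\|\mathbf C^\star-\mathbf X\|^2$. If $G>0$, the matrix

$$\mathbf V=\mathbf C^\star+\xi\,\frac{\mathbf C^\star-\mathbf X}{\|\mathbf C^\star-\mathbf X\|}$$

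belongs to $\mathcal K$ and has norm at most $2$. Interpolation gives

$$\xi\sqrt{2G}\le\langle\mathbf R,\mathbf V-\mathbf X\rangle\lesssim\gamma+h^2+\langle\mathbf g,\mathbf x\rangle .$$

We have $\gamma\le\sqrt Q$. Also $\langle\mathbf g,\mathbf x\rangle\lesssim\sqrt Q$: optimize $\tau$ in (A.5) if $Q\le1$, and use $\langle\mathbf g,\mathbf x\rangle\le K_0$ otherwise. Therefore $G\lesssim\sqrt t\,(Q+h^4)$. Averaging over $[t,2t]$ yields

$$u(2t)\lesssim\sqrt t\,\big(u(t)/t+h^4\big)\lesssim t^{-3/2},$$

which implies (A.8).

Since $\alpha<\alpha_0$, Lemma 4 concludes the proof. □

### Appendix A.4. Proof of Theorem 2

In case (a), set $\nu=\mu$. In case (b), set $m=0$. In both cases, $\mathbf C^\star$ is a combination of the $\Phi(\zeta)$ over the zeros $\zeta$ of $\nu$. Put $\theta=n/2$, $\beta=(n+m)/2$ and $a=1/(2+\beta)$.

Let $I_\zeta$ be the set of nodes in a small fixed ball around $\zeta$, and let $I=\bigcup_\zeta I_\zeta$. Lemma 1 applies on $I_\zeta$ with $m(\zeta)$ in place of $m$. Nondegeneracy gives

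$$\#\{i\in I_\zeta:\nu(z_i)\le y\}\lesssim v_{m(\zeta)}(y). \tag{A.12}$$

We use $w_i=\lambda\nu(z_i)$ with $\lambda\ge1$. Since $\nu\gtrsim1$ outside $I$, the last part of Lemma 2 applies when $\lambda$ is large.

**Step 1: the recursion for $\Gamma$.** In case (a), Lemma 1 gives $Q\gtrsim N\gamma^{2+\beta}$, so (A.10) holds. We set $\omega=a$, which gives $\sigma=1/(1+\beta)$ and $\alpha_0=\beta$.

In case (b), $\|\mathbf R\|^2=2G$, and Lemma 1 gives $Q\,G^{\theta/2}\gtrsim N\gamma^{2+\theta}$. As $G$ is nonincreasing, (A.10) holds with the additional factor $G(t)^{a\theta/2}$. We set $\omega=a(1+\theta/2)=1/2$, which gives $\sigma=4/(n+4)$ and $\alpha_0=\theta/(2+\theta)=n/(n+4)$.

Write $\|V\|_\omega=(\mathbb EV^\omega)^{1/\omega}$ for a random variable $V\ge0$. In both cases, (A.7) holds for $u=\|G\|_\omega$, and hence for $u=\mathbb EG$. Moreover, $h^2\lesssim1/T$ in case (a) and $h^4\lesssim1/T$ in case (b).

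**Step 2: the mean of $Z$.** We claim that, for $0\le j\le n$ and $0<\delta\le1$,

$$v_j(\delta/\lambda)\lesssim1/\delta+\lambda^{-\theta}v_j(\delta). \tag{A.13}$$

If $\delta/\lambda\le h^2$, the left side is bounded. Assume therefore that $\delta/\lambda>h^2$, so that $1+\sqrt{\delta/\lambda}/h\le2\lambda^{-1/2}\sqrt\delta/h$. There are three possibilities.

- If $j=0$, this proves (A.13).
- If $\delta\ge h\sqrt\lambda$, then also $1+\delta/(\lambda h)\le2\lambda^{-1/2}\delta/h$, and (A.13) follows.
- If $j\ge1$ and $\delta<h\sqrt\lambda$, then $1+\delta/(\lambda h)\le2$ and $n-j\le2$. Thus $v_j(\delta/\lambda)\lesssim\delta/(\lambda h^2)<1/\delta$.

Fix $\epsilon\in(0,1]$ and a zero $\zeta$. Let $\delta$ be the largest of the values $\delta_i\le\epsilon$ with $i\in I_\zeta$. If there is no positive such value, the sum below vanishes. Otherwise, (A.12), (A.13) and Lemma 1 give

$$\sum_{i\in I_\zeta}\delta_i^2\mathbf 1\{\delta_i\le\epsilon,\ w_i<2\delta_i\}\lesssim\delta^2v_{m(\zeta)}(\delta/\lambda)\lesssim\gamma+\lambda^{-\theta}Q_\epsilon .$$

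Write $Z=Z(2t)$ and $\Gamma=\Gamma(2t)$, and let $Z_\epsilon$ be the part of $Z$ due to increments at most $\epsilon$. By Lemma 3,

$$\mathbb EZ_\epsilon\lesssim\Gamma+\lambda^{-\theta}\sqrt\epsilon,\qquad\text{and in particular}\qquad\mathbb EZ\lesssim\Gamma+\lambda^{-\theta}. \tag{A.14}$$

**Step 3: a fractional moment of $Z$.** The following gain avoids a logarithmic loss in the final bound:

$$\|Z\|_\omega\lesssim\Gamma+\lambda^{-9\theta/8}. \tag{A.15}$$

If $\Gamma\ge\lambda^{-\theta}$, it follows from (A.14) and Jensen's inequality. Otherwise, take $\epsilon=\lambda^{-\theta/4}$. Then $\|Z_\epsilon\|_\omega\le\mathbb EZ_\epsilon\lesssim\Gamma+\lambda^{-9\theta/8}$. The remainder $Z-Z_\epsilon$ is either zero or at least $\epsilon^2$, so

$$\mathbb E(Z-Z_\epsilon)^\omega\le\epsilon^{2\omega-2}\,\mathbb EZ\lesssim\lambda^{-\theta(1+\omega)/2}.$$

Since $\omega\le1/2$, this gives $\|Z-Z_\epsilon\|_\omega\lesssim\lambda^{-3\theta/2}$. Inequality (A.15) follows, because $\|\cdot\|_\omega$ satisfies the triangle inequality up to a constant.

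**Step 4: the recursion for $G$.** In case (a), take $\lambda=\tau/4$ in (A.6). By (A.1), $2\langle\mathbf w,\mathbf x\rangle/\tau\le G/2$.

In case (b), $\langle\mathbf w,\mathbf x\rangle=\lambda\langle\mathbf Y,\mathbf X-\mathbf C\rangle\lesssim\lambda\sqrt G$. Young's inequality gives

$$2\langle\mathbf w,\mathbf x\rangle/\tau+Kh^2\|\mathbf R\|\le G/2+K'\big((\lambda/\tau)^2+h^4\big).$$

Absorb $G/2$ on the left of (A.6) and average over $[t,2t]$. On every trajectory,

$$G(2t)\le\frac{2\tau}t\int_t^{2t}Q+\frac{2\big(U(2t)+Z(2t)\big)}\tau+K\Big(\frac1t\int_t^{2t}\gamma+(Nt)^{-\sigma}+\Lambda\Big),$$

where $\Lambda=0$ in case (a) and $\Lambda=(\lambda/\tau)^2$ in case (b).

By (A.3) and the conditional Jensen inequality, $\int_t^{2t}Q$ is bounded by $2G(t)$ both in mean and in $\|\cdot\|_\omega$. Take $\tau=c\vartheta t$ with $c$ a small constant. Put $\theta'=\theta$ for $u=\mathbb EG$, and $\theta'=9\theta/8$ for $u=\|G\|_\omega$. In case (b), take $\lambda=t^{1/(2+\theta')}$. Then (A.14) and (A.15) give (A.8) for both choices of $u$, with

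$$\alpha=\theta'\ \text{ in case (a)},\qquad\alpha=\frac{\theta'}{2+\theta'}\ \text{ in case (b)}.$$

**Step 5: conclusion.** If $m\ge1$, Lemma 4 applies to $u=\mathbb EG$ with $\alpha=\theta<\alpha_0$. It gives the theorem.

If $m=0$, which includes case (b), the exponent $\alpha$ for $\mathbb EG$ equals $\alpha_0$, while the exponent for $\|G\|_\omega$ exceeds $\alpha_0$. Lemma 4 applied to $\|G\|_\omega$ yields

$$\Gamma(t)/t\lesssim f(t):=t^{-1-\alpha_0}+(Nt)^{-\sigma}.$$

Inserting this in (A.8) for $\mathbb EG$ gives $\mathbb EG(2t)\le\vartheta\,\mathbb EG(t)+K'_\vartheta f(t)$. With $\vartheta=2^{-2-\alpha_0}$, induction shows that $\mathbb EG(t)\lesssim f(t)$. □

In all cases, the proof also shows that $\Gamma(t)/t$ satisfies the bound of Theorem 2 at $k=Nt$, for dyadic $t\le T$.

### Appendix A.5. Proof of Theorem 3

We keep the notation of Appendix A.4. Here $\sigma=q/(n+q)$ and $NT=N^{1+q/n}$.

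**Part (a).** Choose a dyadic $t$ with $k\le Nt<2k$. Then $t\le T$ if $c\le1/2$. Since the second term dominates, $\Gamma(t)\lesssim tk^{-\sigma}$.

Let $r=\eta k^{-1/(n+q)}$, with $\eta$ small. Once $\eta$ is fixed, the condition $k\le cN^{1+q/n}$ makes $r/h$ as large as we wish, by the choice of $c$. There are then $O(Nr^n)$ nodes within distance $r$ of the zeros of $\nu$, and they belong to $I$. Each receives a mean power at most $\Gamma(t)$ up to time $t$. The mean power on these nodes at iteration $k$ is therefore

$$\lesssim Nr^n\Gamma(t)\lesssim r^nk^{1-\sigma}=\eta^n .$$

Fix $\eta$ so that this power is at most $\|\mathbf C^\star\|/4$ with probability at least $1/2$, and consider this event.

If $\|\mathbf x^k\|_1\le\|\mathbf C^\star\|/2$, then $G\gtrsim1$ by (A.1). Otherwise, a power at least $\|\mathbf C^\star\|/4$ lies at distance more than $r$ from the zeros. Then $\sum_i\nu(z_i)x_i^k$ is $\gtrsim r$ for $q=1$, and $\gtrsim r^2$ for $q=2$ and $q=4$. This sum is at most $G$ for $q\le2$, and is $O(\sqrt G)$ for $q=4$.

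In every case $G\gtrsim r^q$. By (A.2), $G-\Delta_k\lesssim h^q$. For $r/h$ large we conclude that $\Delta_k\gtrsim r^q\asymp k^{-\sigma}$.

**Part (b).** Write $\mathbf C^\star=P\Phi(\zeta)$ with $P>0$, and put $r^2=\eta N/k$, with $\eta$ small. Again $r/h$ is large if $c$ is small. With probability $\gtrsim r^n$, the first selected node $i$ satisfies $r/2\le|z_i-\zeta|\le r$. Condition on such a choice of $i$.

Since $\zeta$ is an interior minimum of $\mu$, we have $\mu(z_i)\asymp r^2$. For small $\eta$, the first update gives

$$x_i^1=P\langle\Phi(\zeta),\Phi_i\rangle-\mu(z_i)\ge P/2 .$$

This update is an exact minimization, so by (A.1),

$$G(\mathbf x^1)\le P\mu(z_i)+\tfrac12P^2\|\Phi_i-\Phi(\zeta)\|^2\lesssim r^2 .$$

We have $(\delta_i+\ell_i)^2\le Q$. By the Cauchy-Schwarz inequality and (A.3), the later changes of this coefficient satisfy

$$\mathbb E|x_i^k-x_i^1|\le\frac1N\sum_{j=1}^{k-1}\mathbb E\sqrt{Q(\mathbf x^j)}\le\Big(\frac{2k}NG(\mathbf x^1)\Big)^{1/2}\lesssim\sqrt\eta .$$

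For small $\eta$, it follows that $x_i^k\ge P/4$ with conditional probability at least $1/2$. On this event, $G\ge\mu(z_i)x_i^k\gtrsim r^2$. Since $r/h$ is large, (A.2) gives $\Delta_k\gtrsim r^2\asymp N/k$. □

## Appendix B. Examples

Take $M=2n+1$, and let $\mathbf d(z)$ have the entries $1$ and $\exp(\pm\mathrm iz^{(l)})$, $l=1,\dots,n$. With $S(z)=1+2\sum_l\cos z^{(l)}$, we have $\langle\Phi(z),\Phi(z')\rangle=S(z-z')^2/M^2$.

In the first two examples, a candidate $\mathbf C^\star=P\Phi(\zeta)$ is given. It is the projection of $\mathbf C$ because the corresponding function $\mu$ is non-negative and vanishes at $\zeta$.

**One interior source ($q=2$).** Let $\Omega=[-1,1]^n$ and $\mathbf C=\mathbf v\mathbf v^H$, with $\mathbf v=(0,1,\dots,1)^T$. This models a source at the origin recorded with one dead microphone. For $\mathbf C^\star=(4n^2/M)\Phi(0)$,

$$M^3\mu=(M-S)\big(2nS+M(S-1)\big).$$

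On $\Omega$ we have $S>1$ and $M-S\gtrsim|z|^2$. Thus $\mu$ is nondegenerate, with the origin as its only zero.

**One corner source ($q=1$).** Let $\Omega=[\frac12,1]^n$ and $\mathbf C=\Phi(0)$, a source outside the region. Put $\zeta=(\frac12,\dots,\frac12)$ and $\mathbf C^\star=(S(\zeta)/M)^2\Phi(\zeta)$. For $y\in[0,\frac12]^n$,

$$M^4\mu(\zeta+y)=\big(S(\zeta)S(y)\big)^2-\big(MS(\zeta+y)\big)^2 .$$

All values of $S$ in this formula exceed one, and

$$S(\zeta)S(y)-MS(\zeta+y)=2M\sin\tfrac12\sum_l\sin y^{(l)}-2\big(1-\cos\tfrac12\big)\sum_l\big(1-\cos y^{(l)}\big)\gtrsim|y| .$$

Thus $\mu$ is nondegenerate, with the corner $\zeta$ as its only zero.

**Exact data ($q=4$).** Let $\Omega=[-1,1]^n$, $\mathbf C=\Phi(0)$ and $\mathbf Y=\mathbf I-\Phi(0)$. Then $\langle\mathbf Y,\mathbf C\rangle=0$ and $\nu=1-S^2/M^2\gtrsim|z|^2$.

## References

[1] T. F. Brooks, W. M. Humphreys, A deconvolution approach for the mapping of acoustic sources (DAMAS) determined from phased microphone arrays, J. Sound Vib. 294 (2006) 856–879.

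[2] G. Chardon, J. Picheral, F. Ollivier, Theoretical analysis of the DAMAS algorithm and efficient implementation of the Covariance Matrix Fitting method for large-scale problems, J. Sound Vib. 508 (2021) 116208.

[3] P. Richtárik, M. Takáč, Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function, Math. Program. 144 (2014) 1–38.

[4] Z. Lu, L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015) 615–642; arXiv:1305.4723.

[5] C.-P. Lee, S. J. Wright, First-order algorithms converge faster than O(1/k) on convex problems, arXiv:1812.08485.

[6] Z.-Q. Luo, P. Tseng, On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem, SIAM J. Control Optim. 29 (1991) 1037–1060.

[7] P.-W. Wang, C.-J. Lin, Iteration complexity of feasible descent methods for convex optimization, J. Mach. Learn. Res. 15 (2014) 1523–1548.

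[8] E. Gladin, E. Ibodova, Boundary geometry and global rates of cyclic coordinate descent for SVM duals, arXiv:2609.39240.

[9] I. Necoara, D. Clipici, Parallel coordinate descent methods for composite minimization: convergence analysis and error bounds, arXiv:1312.5302.

[10] L. Chizat, Convergence rates of gradient methods for convex optimization in the space of measures, arXiv:2105.08368.

[11] A. Chambolle, R. Tovey, "FISTA" in Banach spaces with adaptive discretisations, Comput. Optim. Appl. 83 (2022) 845–892.

[12] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

[13] R. Schmidt, Multiple emitter location and signal parameter estimation, IEEE Trans. Antennas Propag. 34 (1986) 276–280.

[14] M. Slawski, M. Hein, Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization, Electron. J. Stat. 7 (2013) 3004–3056.

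[15] M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, Proc. 30th Int. Conf. on Machine Learning (2013) 427–435.

[16] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999) 981–1015.
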